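# The Price of a Reputation: Minimax regret against followers with arbitrary memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated Stackelberg game in which quantal responding followers of adversarial types react to a weighted average of the leader's commitments. Hebbar and Langbort bounded the leader's regret in this game by a quantity that grows with the mean age of the followers' memory, and linearly with their rationality. We determine the minimax regret for every sequence of memory weights, every horizon $H$, and every rationality level $\Lambda\ge4$, up to a factor that depends only on the size of the game. It is governed by the mean *square root* of the age of the *oldest $1/\Lambda$ fraction* of the memory. For weights $s^{-p}$, regret $O(\sqrt H)$ is possible exactly when $p>3/2$, whereas the earlier algorithm suffers $\Omega(H^{1/p})$ for $1<p<2$ under any tuning. For discounted memory, the optimal dependence on rationality is $\sqrt{\ln\Lambda}$. We also reduce the dependence on the number $N$ of leader actions from $N^{3/2}$ to $\sqrt N$ up to a logarithm, and show that this exponent cannot be lowered.

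## 1 Introduction

A leader (she) who changes her commitment may have to wait before a follower (he) believes her. Hebbar and Langbort [1] model this by letting each follower respond to the leader's *reputation*, a weighted average of her commitments so far. For quantal responding followers, their main result [1, Theorem 6] bounds the expected regret over $H$ rounds by

$$O\Big(N^{3/2}\,\|U\|_1\,(1+L)\sqrt{H+\Theta_H}+\epsilon H\Big).\tag{1}$$

Here $U$ is the leader's payoff matrix, $N$ is her number of actions, $L$ is a Lipschitz constant of the response, and $\epsilon$ is the error of an optimization oracle. The quantity $\Theta_H$ is the mean age of the memory, summed over the rounds.

The bound (1) deteriorates when followers are nearly rational and when they forget slowly. It comes with no lower bound that involves either effect. We therefore ask:

**Q:** For a given memory and a given degree of rationality, how much regret is unavoidable, and how should the leader play to incur no more?

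### 1.1 Road-map and Contributions

Section 2 introduces a perturbed leader rule whose type counts are updated from many earlier rounds at once. Section 3 describes the game and defines a quantity $\Psi_H$ that measures the memory.

Section 4 shows that $\Psi_H$ answers **Q**. Theorem 4 bounds the regret in terms of $\Psi_H$, and is never worse than (1) by more than an absolute constant. Theorem 5 gives the matching lower bound, for all weights, in a $2\times2$ game with two types. We then compute explicit rates, prove that the algorithm of [1] cannot attain them, and treat the dependence on $N$. Two corollaries cover unknown weights and the partial information feedback left open in [1]. Full proofs are in the appendices.

### 1.2 Related Work

**Learning in Stackelberg Games.** Balcan et al. [2] introduced adversarial sequences of best responding types. Personnat et al. [3] give nearly tight bounds for stochastic types with type feedback. Neither model has memory. Our count of response regions follows their use of hyperplane arrangements. To our knowledge, (1) is the best published bound for quantal followers with general memory weights.

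**Online Learning with Memory.** For a finite memory of length $B$, algorithms that rarely switch [4, 5, 6] give regret of order $\sqrt{BH}$, up to dimension and logarithmic factors. That rate is not new here; see also [7] for linear costs of a windowed average. Kumar, Dean and Kleinberg [8] treat convex losses with unbounded memory. Their bound uses an effective memory capacity analogous to the mean age, and is tight in the worst case over memory structures. More recent work treats time-varying finite memory [9] and geometrically fading memory [10]. Our payoffs are non-convex, and our bounds match for each individual weight sequence.

**Techniques.** The be-the-leader argument and the use of memoryless noise come from Kalai and Vempala [4]. Shifting a linear exponential perturbation to stabilize a non-convex problem is due to [11, 12]. Our multiscale perturbation combines isolation [13] with chaining [14]. The telescoping over several lags in Proposition 1 is modeled on Zames–Falb multipliers in control theory [15]. Proposition 8 uses blocks of random signs, as in [8, 16].

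## 2 Preliminaries on online learning

Let $\Delta_N$ be the probability simplex in $\mathbb R^N$, with $N\ge2$, and let $u:\Delta_N\to\mathbb R^K$ be continuous. In round $t$ a learner picks $x^t$, earns $\langle g^t,u(x^t)\rangle$, and observes the basis vector $g^t\in\mathbb R^K$. The sequence $(g^t)$ is fixed in advance. A measurable oracle returns an $\epsilon$-maximizer of a given bounded function.

Let $D$ be a metric on $\Delta_N$ with values in $[0,1]$, and let $d\ge1$. A random bounded function $\rho$ is **$(D,d)$-isolating** if it has the following two properties.

* **(I1)** For every $x$, we have $\mathbb E[\sup\rho-\rho(x)]\le d$.
* **(I2)** For every deterministic continuous $f$ and every $\delta\ge1/H$, there is a random variable $Z$ with $\mathbb EZ\le\delta$ such that, writing $\Gamma=\sup(f+\rho)-(f+\rho)$,
$$D(x,x')\le Z+\frac{\Gamma(x)+\Gamma(x')}{\delta}\qquad\text{simultaneously for all }x,x'.$$

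Our rule has parameters $\beta>0$ and $c_1,\dots,c_H\ge0$. Put $C=\beta+\sum_sc_s$, draw $\rho$ once, set $\theta^t=0$ for $t\le1$, and iterate

$$x^t=\text{an $\epsilon$-maximizer of }\ \langle C\theta^t,u(\cdot)\rangle+C\rho(\cdot),\qquad C\theta^{t+1}=g^t+\beta\theta^t+\sum_{s}c_s\theta^{t+1-s}.\tag{2}$$

If all $c_s$ vanish, then $C\theta^t$ counts the past types and (2) is ordinary Follow-the-Perturbed-Leader (FTPL). In general $C\theta^t$ is a nonnegative weighted count in which the latest type has the largest weight. We write $D_{t,s}=D(x^t,x^{t-s})$ for $0\le s<t$, and $D_{t,s}=0$ for $s\ge t$.

**Proposition 1.** *Suppose that $\|u(x)-u(x')\|_\infty\le D(x,x')$, that $\rho$ is $(D,d)$-isolating, and that $2\sum_ssc_s\le\beta\le4H$.*

*(a) For every $t\le H+1$ and integer $n\ge1$, we have $\mathbb E\max_{s\le n}D_{t,s}\le 8n/\beta+\frac32\epsilon$.*

*(b) For every $x^*$ and all numbers $\delta_s\ge1/H$,*
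$$\mathbb E\sum_{t=1}^H\Big[\langle g^t,u(x^*)-u(x^t)\rangle+\sum_sc_s\delta_sD_{t,s}\Big]\le\frac32d\beta+\frac{8H}\beta+H\sum_sc_s\delta_s^2+\frac72\epsilon H.$$

Part (b) is the source of the improvement. The learner may move far in $s$ rounds, but when she does, she earns enough extra payoff to cover the movement.

## 3 Problem Setup

We write $\mathrm{tv}(x,x')=\frac12\|x-x'\|_1$, and $V_j$ for the $j$th column of a matrix $V$. Matrix norms are induced norms. Constants in $O$, $\Omega$ and $\asymp$ are absolute unless stated otherwise.

### 3.1 Single-shot Stackelberg game

The leader has payoff matrix $U\in[0,\overline U]^{N\times M}$, where $\overline U>0$ is its largest entry. A follower of type $k\in[K]$ has payoff matrix $V^k\in\mathbb R^{N\times M}$. His quantal response and the leader's resulting payoff are

$$y^k_j(x)=\frac{\exp(\eta\langle V^k_j,x\rangle)}{\sum_{j'}\exp(\eta\langle V^k_{j'},x\rangle)},\qquad u_k(x)=x^\top Uy^k(x).$$

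The leader knows these functions. We say that the game has **rationality level** $\Lambda\ge1$ if
$$\eta\,(V^k_{ij}-V^k_{ij'}-V^k_{i'j}+V^k_{i'j'})\le\Lambda\qquad\text{for all indices.}$$
The constant in (1) is $L=2\eta\max_k\|V^k\|_1$, so $\Lambda=\max\{1,L\}$ is always a valid choice. Also $\overline U\le\|U\|_1$.

We need to control the response to a mixture of commitments. Let $D$ be a metric with values in $[0,1]$, let $A>0$, and let $\lambda\ge1$. Call $(D,A,\lambda)$ **admissible** if $\|u(x)-u(x')\|_\infty\le AD(x,x')$ and

$$\overline U\,\mathrm{tv}\big(y^k(x_0),y^k(z)\big)\le A\Big[\max_{s\le h}D(x_0,x_s)+\lambda\sum_{s>h}\alpha_sD(x_0,x_s)\Big]\tag{3}$$

for every finite convex combination $z=\sum_{s\ge0}\alpha_sx_s$, every type $k$, and every integer $h\ge0$. Define

$$D_*(x,x')=\min\Big\{1,\ \max\Big(\mathrm{tv}(x,x'),\ \max_{k,j}\Big|\ln\frac{1+My^k_j(x)}{1+My^k_j(x')}\Big|\Big)\Big\}.$$

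**Claim 2 (Response to a mixture).** *The triples $(D_*,4\overline U,\Lambda)$ and $(\mathrm{tv},2\Lambda\overline U,1)$ are admissible.*

### 3.2 Repeated game against followers with memory

The memory weights are $a_0>0$ and $a_1,a_2,\ldots\ge0$. They need not be monotone or summable. Put $b_t=\sum_{s<t}a_s$. Let $\alpha_{t,s}=a_s/b_t$ for $0\le s<t$, and $\alpha_{t,s}=0$ otherwise. The follower in round $t$ has type $k_t$ and responds to the reputation
$$z^t=\sum_{s<t}\alpha_{t,s}\,x^{t-s}.$$
The types are chosen obliviously, and $g^t=e_{k_t}$ is revealed after round $t$. As in [1],

$$\mathrm{Regret}_M(H)=\max_{x\in\Delta_N}\sum_{t=1}^Hu_{k_t}(x)-\sum_{t=1}^H(x^t)^\top Uy^{k_t}(z^t),\qquad\Theta_H=\sum_{t=1}^H\sum_s\alpha_{t,s}\,s .$$

For $d,\lambda\ge1$, let $\omega_d(s)=\min\{1,\sqrt{d(s+1)/H}\}$ and define

$$\psi_t(d,\lambda)=\max\Big\{\sum_sw_s\,\omega_d(s):\ \sum_sw_s=1,\ 0\le w_s\le\lambda\alpha_{t,s}\Big\},\qquad\Psi_H(d,\lambda)=\sum_{t=1}^H\psi_t(d,\lambda).\tag{4}$$

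Thus $\psi_t$ is the average of $\omega_d$ over the oldest $1/\lambda$ fraction of the memory. Let $T_t(s)=\sum_{r\ge s}\alpha_{t,r}$ be the share of the memory that has age at least $s$.

**Claim 3.** *With the convention $\omega_d(-1)=0$,*
$$\psi_t(d,\lambda)=\sum_{s\ge0}\big(\omega_d(s)-\omega_d(s-1)\big)\min\{1,\lambda T_t(s)\},\tag{5}$$
*and this is nondecreasing in $t$. Moreover:*

* *$\Psi_H(\kappa d,\lambda)\le\sqrt\kappa\,\Psi_H(d,\lambda)$ for $\kappa\ge1$;*
* *$\Psi_H(d,1)\le\Psi_H(d,\lambda)\le\lambda\Psi_H(d,1)$;*
* *$\Psi_H(d,\lambda)\le\sqrt{d(H+\lambda\Theta_H)}$.*

## 4 Main Results

### 4.1 Learning against arbitrary memory

**Theorem 4.** *Fix any game, weights and horizon, and let $d_*=N\ln(2\min\{\Lambda,KM\})$. Rule (2), tuned as in Appendix B.2, has the following guarantees against every type sequence.*

*(i) With the multiscale perturbation of Lemma 12,*
$$\mathbb E[\mathrm{Regret}_M(H)]\le O\big(\overline U\,\Psi_H(d_*,\Lambda)\big)+5\epsilon H.$$

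*(ii) With a linear exponential perturbation, as used in [1],*
$$\mathbb E[\mathrm{Regret}_M(H)]\le100\,\Lambda\overline U\,\Psi_H(N\ln N,1)+5\epsilon H.$$

**Proof Sketch:** Split the memory in (3) at an age $h$ beyond which about a $1/\Lambda$ share remains. Proposition 1(a) controls the recent part. For the old part, use Proposition 1(b) with $\delta_s=\omega_d(s)$, choosing $c_s\delta_s$ to cover the weight of age $s$ in (3). That age then costs in proportion to $\sqrt s$. Appendix B constructs the perturbations and gives the full proof. $\square$

By Claim 3, the leading term in (ii) is at most $100\Lambda\overline U\sqrt{N\ln N\,(H+\Theta_H)}$. The leading term in (i) is $O(\overline U\sqrt{N\ln(2\Lambda)(H+\Lambda\Theta_H)})$. Even these weakened forms improve (1), by a factor of order at least $N/\sqrt{\ln N}$.

### 4.2 Matching lower bounds

Let $\mathcal G_\Lambda$ be the game with $\eta=\Lambda$ and
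$$U=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad V^1=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad V^2=\begin{pmatrix}-1&0\\0&0\end{pmatrix}.$$
It has rationality level $\Lambda$. The follower accepts or refuses, and each type dislikes one of the leader's actions.

**Theorem 5.** *Let $\Lambda\ge4$. For all weights, every $H$, and every randomized algorithm for $\mathcal G_\Lambda$, some type sequence gives*
$$\mathbb E[\mathrm{Regret}_M(H)]\ge\Psi_H(1,\Lambda)/100 .$$

**Proof Sketch:** The adversary superposes one random trend for each age $s$, with amplitudes given by the maximizer in (4). The trend of age $s$ is independent of $x^{t-s}$. The leader can profit from it only by departing from $x^{t-s}$, and the damage to her reputation cancels the profit. The best action in hindsight is correlated with all the trends at once. The full proof is in Appendix C. $\square$

Let $R^*$ be the supremum of the minimax expected regret over games with $\overline U\le1$, rationality level $\Lambda\ge4$, and sizes at most $N,M,K\ge2$. Letting $\epsilon\to0$, the two theorems give

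$$\boxed{\ \tfrac1{100}\,\Psi_H(1,\Lambda)\ \le\ R^*\ \le\ O\big(\sqrt{N\ln(2KM)}\big)\,\Psi_H(1,\Lambda).\ }$$

The ratio of the two sides does not depend on the weights, the horizon, or the rationality level.

**Corollary 6 (Explicit rates).** *For fixed $N,M,K$, the order of $R^*$ is as follows, with each entry capped at $H$. In the power-law rows the constants may depend on $p$ and $\Lambda$.*

| Weights $a_s$ | Bound (1) | $R^*$ |
|---|---|---|
| $\mathbf 1[s<B]$ | $L\sqrt{BH}$ | $\sqrt{BH}$ |
| $\gamma^s$, $\frac12\le\gamma<1$ | $L\sqrt{H/(1-\gamma)}$ | $\sqrt{H\ln\Lambda/(1-\gamma)}$ |
| $(1+s)^{-p}$, $p>2$ | $\sqrt H$ | $\sqrt H$ |
| $p=2$ | $\sqrt{H\ln H}$ | $\sqrt H$ |
| $3/2<p<2$ | $H^{(3-p)/2}$ | $\sqrt H$ |
| $p=3/2$ | $H^{3/4}$ | $\sqrt H\ln H$ |
| $1<p<3/2$ | $H^{(3-p)/2}$ | $H^{2-p}$ |
| $p=1$ | $H/\sqrt{\ln H}$ | $H/\ln H$ |

A sharper analysis of the earlier algorithm could not give these rates.

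**Proposition 7.** *Fix $1<p<2$ and $\Lambda\ge4$, and let $a_s=(1+s)^{-p}$. In $\mathcal G_\Lambda$, the algorithm of [1, Theorem 6], with an exact oracle and any noise scale, has worst-case expected regret $\Omega(H^{1/p})$ as $H\to\infty$. The constant depends only on $p$ and $\Lambda$.*

Since $1/p>\max\{1/2,2-p\}$ on this range, the separation is polynomial. The next result shows that a factor $\sqrt N$ must multiply the memory term.

**Proposition 8.** *Let $N$ be a multiple of $16$, fix any weights and horizon, and let $n=1+\max\{s:T_{\lceil H/2\rceil}(s)\ge1/2\}$. There is a game with $\overline U=1$ and $\Lambda=O(N(N+\ln H))$ in which every algorithm has worst-case expected regret $\Omega(\min\{H,\sqrt{NnH}\})$.*

For a window of length $B$, this is $\Omega(\min\{H,\sqrt{NBH}\})$. It matches Theorem 4(i) within a factor $O(\sqrt{\ln(N\ln 3H)})$.

### 4.3 Learning with less information

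**Corollary 9 (Unknown weights).** *One tuning of (2), which does not depend on the weights, guarantees*
$$\mathbb E[\mathrm{Regret}_M(H)]\le O\Big(\overline U\sqrt{d_*H}\,\Big[1+\Lambda^2\sum_{s=1}^{H}\Big(\frac{a_s\,s\ln(s+1)}{b_{s+1}}\Big)^2\Big]+\epsilon H\Big).$$
*For $\epsilon\le H^{-1/2}$ it therefore has regret of order $\sqrt H$ whenever $a_s=O(s^{-p})$ for some $p>3/2$, with a constant depending on the game and the weights.*

In the partial information model of [1], the leader sees the response vector $y^{k_t}(z^t)$ but not the type.

**Corollary 10 (Partial information).** *Under this feedback, the bounds of Theorem 4 are attainable with an additional term $2\overline U$.*

### 4.4 Computational aspects

Rule (2) makes one oracle call per round and updates $\theta^t$ in $O(tK)$ operations. In Theorem 4(ii), each query is a nonnegative combination of $u_1,\dots,u_K$ plus a linear function. This is the type of query made in [1]. In Theorem 4(i), the perturbation is piecewise constant, with a number of pieces exponential in $N$. That part should be read as a statement about the best achievable regret.

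## 5 Limitations and Future work

We do not give a polynomial-time implementation of the oracle. The optimal tuning uses the weights, and Corollary 9 does not attain $\Psi_H$ for all of them. Proposition 8 fixes the exponent of $N$, but the joint dependence on $N$, $M$ and $K$ remains open. For example, the memoryless bound $O(\overline U\sqrt{KH})$ of [1] is smaller than ours when $K\ll N$. Finally, Corollary 10 uses the exact mixed response and does not cover a leader who sees only a sampled action.

## A Proofs for Various Results

### A.1 Proof of Proposition 1

Let $F^t=\langle\theta^t,u\rangle+\rho$ and $\Gamma^t=\sup F^t-F^t$. Then $\Gamma^t\ge0$ and $\Gamma^t(x^t)\le\epsilon/C$. The vectors $\theta^t$ are deterministic, so (I2) applies to each $F^t$. The recursion in (2) is equivalent to

$$g^t=\beta(\theta^{t+1}-\theta^t)+\sum_sc_s(\theta^{t+1}-\theta^{t+1-s}).\tag{6}$$

*Part (a).* Let $\mu=\max_{t\le H}\|\theta^{t+1}-\theta^t\|_1$. By (6), $\beta\mu\le1+\mu\sum_ssc_s\le1+\beta\mu/2$. Hence $\mu\le2/\beta$.

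Take $\delta=4n/\beta\ge1/H$, and let $\tau=t-s\ge1$ with $0\le s\le n$. Then $\|\theta^t-\theta^\tau\|_1\le\delta/2$. Near-optimality of $x^t$ and $x^\tau$ gives
$$\Gamma^t(x^\tau)\le\frac\epsilon C+F^\tau(x^t)-F^\tau(x^\tau)+\langle\theta^t-\theta^\tau,u(x^t)-u(x^\tau)\rangle\le\frac{2\epsilon}C+\frac\delta2D_{t,s}.$$
By (I2) for $F^t$, we get $D_{t,s}\le Z+3\epsilon/(C\delta)+D_{t,s}/2$, with the same $Z$ for all $s\le n$. Since $C\delta\ge4$, it follows that $\max_{s\le n}D_{t,s}\le2Z+\frac32\epsilon$. Taking expectations proves (a).

*Part (b).* Put $\tilde c_s=c_s+\beta\mathbf 1[s=1]$. By (6),
$$\langle g^t,u(x^*)-u(x^{t+1})\rangle=\sum_s\tilde c_s\Big[\Gamma^{t+1-s}(x^*)-\Gamma^{t+1}(x^*)+\Gamma^{t+1}(x^{t+1})-\Gamma^{t+1-s}(x^{t+1})\Big].$$
Sum over $1\le t\le H$. For each $s$, the first two terms telescope to at most $s\,\Gamma^1(x^*)$, because $\Gamma^\tau=\Gamma^1$ for $\tau\le1$. By (I1), $\mathbb E\Gamma^1(x^*)\le d$. Also $\sum_ss\tilde c_s\le\frac32\beta$ and $\sum_s\tilde c_s=C$. Discarding some nonpositive terms, we obtain

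$$\mathbb E\sum_{t=1}^H\langle g^t,u(x^*)-u(x^{t+1})\rangle\le\frac32d\beta+\epsilon H-W,\qquad W=\sum_sc_s\sum_{t=s+1}^H\mathbb E\,\Gamma^{t-s}(x^t).\tag{7}$$

Next apply (I2) to $F^{t-s}$ with parameter $\delta_s$, at the points $x^t$ and $x^{t-s}$. Multiplying by $c_s\delta_s$ and summing gives

$$\mathbb E\sum_{t=1}^H\sum_sc_s\delta_sD_{t,s}\le H\sum_sc_s\delta_s^2+W+\epsilon H.\tag{8}$$

Finally, (a) with $n=1$ gives $\mathbb E\langle g^t,u(x^{t+1})-u(x^t)\rangle\le8/\beta+\frac32\epsilon$. Sum this over $t$ and add (7) and (8). The term $W$ cancels, which proves (b). $\square$

### A.2 Proof of Claim 2

We have $\ln y^k_j(x)=-\ln\sum_{j'}\exp(\eta\langle V^k_{j'}-V^k_j,x\rangle)$. This function is concave, and each exponent changes by at most $\Lambda\,\mathrm{tv}(x,x')$ between $x$ and $x'$. Therefore

$$|\ln y^k_j(x)-\ln y^k_j(x')|\le\Lambda\,\mathrm{tv}(x,x'),\qquad\mathrm{tv}(y^k(x),y^k(x'))\le\Lambda\,\mathrm{tv}(x,x').\tag{9}$$

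The second inequality follows from the first and $1-e^{-v}\le v$. We also have
$$|u_k(x)-u_k(x')|\le\overline U\big[\mathrm{tv}(x,x')+\mathrm{tv}(y^k(x),y^k(x'))\big].$$
These bounds and the convexity of $\mathrm{tv}(x_0,\cdot)$ show that $(\mathrm{tv},2\Lambda\overline U,1)$ is admissible.

For $D_*$, observe that

$$\big(y^k_j(x)-y^k_j(x')\big)_+\le\big(y^k_j(x)+1/M\big)D_*(x,x').\tag{10}$$

This is trivial if $D_*=1$, and otherwise follows from $1-e^{-v}\le v$. Summing over $j$ gives $\mathrm{tv}(y^k(x),y^k(x'))\le2D_*$, so $\|u(x)-u(x')\|_\infty\le3\overline UD_*$.

To prove (3), fix $k$ and $j$. Let $y=y^k_j(x_0)$ and $r_s=\min\{1,y^k_j(x_s)/y\}$. By (9), $r_s\in[e^{-\Lambda},1]$. Log-concavity gives
$$\frac{y^k_j(z)}y\ge\prod_sr_s^{\alpha_s}\ge\Big(\min_{s\le h}r_s\Big)\prod_{s>h}r_s^{\alpha_s}.$$
On $[e^{-\Lambda},1]$, convexity gives $\ln(1/r)\le\frac{\Lambda}{1-e^{-\Lambda}}(1-r)\le2\Lambda(1-r)$. Also $1-vw\le(1-v)+\ln(1/w)$ for $v,w\in(0,1]$. Hence
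$$\big(y-y^k_j(z)\big)_+\le\max_{s\le h}y(1-r_s)+2\Lambda\sum_{s>h}\alpha_s\,y(1-r_s).$$
By (10), $y(1-r_s)\le(y+1/M)D_*(x_0,x_s)$. Summing over $j$ proves (3) with $A=4\overline U$ and $\lambda=\Lambda$. $\square$

### A.3 Proof of Claim 3

Every feasible $w$ in (4) satisfies $\sum_{r\ge s}w_r\le\min\{1,\lambda T_t(s)\}$. The successive differences of these upper bounds form a feasible $w$ that attains all of them. Summation by parts gives (5). Monotonicity in $t$ follows from $T_t(s)=(1-b_s/b_t)_+$.

The first listed inequality holds because $\omega_{\kappa d}\le\sqrt\kappa\,\omega_d$. The second follows from (5). For the third, Jensen's inequality gives $\psi_t^2\le\frac dH(1+\lambda\sum_s\alpha_{t,s}s)$. Apply Cauchy–Schwarz to the sum over $t$. $\square$

### A.4 Proof of Corollary 6

By (5), $\Psi_H(1,\Lambda)\asymp H^{-1/2}\sum_{t\le H}J_t$, where
$$J_t=\sum_{s<t}\frac{\min\{1,\Lambda T_t(s)\}}{\sqrt{s+1}}\le2\sqrt t.$$

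For a window, $T_t(s)=(1-s/\min\{B,t\})_+$, so $J_t\asymp\sqrt{\min\{B,t\}}$.

For discounting, put $n=\ln\Lambda/\ln(1/\gamma)\asymp\ln\Lambda/(1-\gamma)$. We have $T_t(s)\le\gamma^s$ for all $s$, and $T_t(s)\ge\gamma^s/2$ for $s\le t/2$. The terms with $s\le\min\{n,t/2\}$ thus have numerator at least $1/2$. The terms with $s>n$ sum to at most $n^{-1/2}/(1-\gamma)=O(\sqrt n)$. So $J_t\asymp\sqrt{\min\{n,t\}}$.

For power laws, Claim 3 lets us replace $\Psi_H(1,\Lambda)$, up to a factor $\Lambda$, by
$$\Psi_H(1,1)=H^{-1/2}\sum_{t=1}^H\frac{\sum_{s=1}^ts^{1/2-p}}{\sum_{s=1}^ts^{-p}}.$$
Comparing the sums with integrals gives the last column of the table. The middle column follows by evaluating $\Theta_H$. $\square$

## B Proof of Theorem 4

### B.1 Isolating perturbations

**Lemma 11.** *For $r=4^{-i}$ with $i\ge1$, the simplex has a Borel partition into at most $\min\{3\Lambda/r,\ 15KM^5/r^3\}^N$ cells of $D_*$-diameter at most $r$.*

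**Proof:** By a volume comparison, a maximal $r$-separated subset of $(\Delta_N,\|\cdot\|_1)$ has at most $(3/r)^N$ points. Its Voronoi cells have $\mathrm{tv}$-diameter at most $r$. By (9), $D_*\le\Lambda\,\mathrm{tv}$, so using $r/\Lambda$ in place of $r$ gives the first bound.

For the second bound, write $y^k_j=1/\sum_{j'}E^k_{jj'}$, where $E^k_{jj'}(x)=\exp(\eta\langle V^k_{j'}-V^k_j,x\rangle)$. Put $R=2M/r$ and $\kappa=r/(2M^2)$. The sets $\{E^k_{jj'}\ge l\kappa\}$, for integers $1\le l\le R/\kappa$, form a family of $n=4KM^5/r^2$ possibly trivial half-spaces. By the standard bound for arrangements, they have at most $\sum_{l\le N}\binom nl\le(n+1)^N$ membership patterns. Refining the partition of $\mathrm{tv}$-diameter $r$ by these patterns gives at most $(15KM^5/r^3)^N$ cells.

Let $\hat y^k_j=1/\sum_{j'}\min\{E^k_{jj'},R\}$. Then $0\le\hat y^k_j-y^k_j\le1/R$. The denominator of $\hat y^k_j$ is at least $1$ and varies by at most $M\kappa$ within a cell. So $y^k_j$ varies by at most $M\kappa+1/R=r/M$ within a cell, and $\ln(1+My^k_j)$ varies by at most $r$. $\square$

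**Lemma 12.** *Let $\mathcal P_i$ be the partition of Lemma 11 at scale $4^{-i}$, let $P_i(x)$ be its cell containing $x$, and let $I=\lceil\log_4(2H)\rceil$. If the $\sigma_{i,P}$ are independent standard exponentials, then*
$$\rho(x)=8\sum_{i=1}^I2^{-i}\sigma_{i,P_i(x)}$$
*is $(D_*,O(d_*))$-isolating.*

**Proof:** The maximum of $n$ standard exponentials has mean at most $1+\ln n$. Hence $\mathbb E[\sup\rho-\rho(x)]\le8\sum_i2^{-i}\ln|\mathcal P_i|=O(d_*)$, which is (I1).

For (I2), let $\mathcal E_i$ be the event that the two largest of the numbers $\sup_P(f+\rho)$, for $P\in\mathcal P_i$, differ by at most $\delta$. Fix $P\in\mathcal P_i$ and condition on all variables except $\sigma_{i,P}$. The cell $P$ is the strict leader exactly when $\sigma_{i,P}$ exceeds some threshold $\tau$. It leads by more than $\delta$ exactly when $\sigma_{i,P}>\tau+2^i\delta/8$. The second event has at least $\exp(-2^i\delta/8)$ times the probability of the first. Ties have probability zero, so summing over $P$ gives $\mathbb P(\mathcal E_i)\le2^i\delta/8$.

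Outside $\mathcal E_i$, the set $S=\{\Gamma\le\delta\}$ lies in one cell of $\mathcal P_i$. Considering the first $i$, if any, for which $\mathcal E_i$ occurs shows that the diameter of $S$ is at most
$$Z=4^{-I}+\sum_{i=1}^I4^{1-i}\mathbf 1[\mathcal E_i].$$
Moreover, $\mathbb EZ\le\frac1{2H}+\frac\delta2\le\delta$. If $x,x'\in S$, then $D_*(x,x')\le Z$. Otherwise $(\Gamma(x)+\Gamma(x'))/\delta>1\ge D_*(x,x')$. $\square$

**Lemma 13.** *If $\sigma_1,\dots,\sigma_N$ are independent standard exponentials, then $\rho(x)=N\langle\sigma,x\rangle$ is $(\mathrm{tv},N\ln N)$-isolating.*

**Proof:** Property (I1) follows from $\mathbb E\max_i\sigma_i\le1+\ln N$. For (I2), take $Z=1$ if $\delta>1$. Otherwise define, for all $\sigma\in\mathbb R^N$,
$$\Phi(\sigma)=\max_x\big(f(x)+N\langle\sigma,x\rangle\big),\qquad\varphi_i(\sigma)=\frac{\Phi(\sigma)-\Phi(\sigma-\delta e_i)}{N\delta}\ge0.$$
For every $x$ we have $\Phi(\sigma\pm\delta e_i)\ge\Phi(\sigma)-\Gamma(x)\pm N\delta x_i$. Equivalently,
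$$\varphi_i(\sigma)-\frac{\Gamma(x)}{N\delta}\le x_i\le\varphi_i(\sigma+\delta e_i)+\frac{\Gamma(x)}{N\delta}.$$
So the inequality in (I2) holds with $Z=\frac12\sum_i[\varphi_i(\sigma+\delta e_i)-\varphi_i(\sigma)]$.

Taking $x$ to be a maximizer shows that $\sum_i\varphi_i(\sigma)\le1$. A change of variables gives $\mathbb E\varphi_i(\sigma+\delta e_i)\le e^\delta\,\mathbb E\varphi_i(\sigma)$. Therefore $\mathbb EZ\le(e^\delta-1)/2\le\delta$. $\square$

### B.2 Tuning and regret bound

Let $(D,A,\lambda)$ be admissible and let $\rho$ be $(D,d)$-isolating. We prove

$$\mathbb E[\mathrm{Regret}_M(H)]\le50A\,\Psi_H(d,\lambda)+5\epsilon H.\tag{11}$$

Both parts of Theorem 4 then follow from Claims 2 and 3 and Lemmas 12 and 13.

We run (2) on $u/A$ with tolerance $\epsilon/A$. This amounts to asking the oracle for an $\epsilon$-maximizer of $\langle C\theta^t,u\rangle+AC\rho$. By rescaling, we may assume that $A=1$.

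**Tuning.** Write $m=\lceil H/2\rceil$, $\omega=\omega_d$, $\psi=\psi_m(d,\lambda)$ and $\Psi=\Psi_H(d,\lambda)$. Let $h\ge0$ be the least integer with $T_m(h+1)\le1/(2\lambda)$. Set

$$q_s=2\lambda\alpha_{m,s}\mathbf 1[s>h],\qquad c_s=\frac{q_s}{\omega(s)}\mathbf 1[\omega(s)<1],\qquad\beta=\frac{4H\psi}d .$$

**Step 1: bounds on the parameters.** We claim that

$$H\psi\le2\Psi,\qquad\omega(h)\le2\psi,\qquad\sum_sq_s\omega(s)\le2\psi.\tag{12}$$

The first holds because $\psi_t$ is nondecreasing. For the second, (5) implies

$$\psi_t\ge\omega(s)\min\{1,\lambda T_t(s)\}\qquad\text{for all }t,s,\tag{13}$$

and $\lambda T_m(h)\ge1/2$ by the choice of $h$. For the third, the vector $q/2$ obeys the upper constraints in (4) and has mass at most $1$, so it can be increased to a feasible vector.

When $\omega(s)<1$, we have $s+1=H\omega(s)^2/d$. Hence $\sum_ssc_s\le\frac Hd\sum_sq_s\omega(s)\le\beta/2$. Also $\beta\le4H$, so Proposition 1 applies.

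**Step 2: the loss due to memory.** Let $\ell_t=(x^t)^\top U\big(y^{k_t}(x^t)-y^{k_t}(z^t)\big)$, and let $x^*$ be best in hindsight. Then
$$\mathrm{Regret}_M(H)=\sum_t\big[\langle g^t,u(x^*)-u(x^t)\rangle+\ell_t\big].$$
Using (3) with cutoff $t-1$ shows that $\ell_t\le1$, so the regret is at most $2H$. If $\psi\ge1/2$, this is at most $8\Psi$ and we are done. We may therefore assume that $\psi<1/2$, and then $\omega(h)<1$ by (12).

If $h<s<\min\{t,m\}$, then $b_t\ge b_{h+1}=b_m(1-T_m(h+1))\ge b_m/2$. Thus $\lambda\alpha_{t,s}\le q_s$ for these ages. Combining (3) with $\ell_t\le1$ gives

$$\ell_t\le\max_{s\le h}D_{t,s}+\sum_sq_sD_{t,s}+\min\{1,\lambda T_t(m)\}.\tag{14}$$

**Step 3: summation.** By (13) and $\omega(m)\ge1/\sqrt2$, the last terms in (14) sum to at most $\sqrt2\,\Psi$.

By (12),
$$\frac{8(h+1)}\beta=\frac{2\omega(h)^2}\psi\le8\psi.$$
Proposition 1(a) therefore bounds the expected sum of the first terms in (14) by $8H\psi+\frac32\epsilon H$.

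For the middle terms, apply Proposition 1(b) with $\delta_s=\omega(s)$. For ages with $\omega(s)=1$, use $q_sD_{t,s}\le q_s\omega(s)$ instead. This gives
$$\mathbb E\sum_t\Big[\langle g^t,u(x^*)-u(x^t)\rangle+\sum_sq_sD_{t,s}\Big]\le6H\psi+8H\psi+2H\psi+\tfrac72\epsilon H.$$
The total is at most $24H\psi+\sqrt2\,\Psi+5\epsilon H\le50\Psi+5\epsilon H$, which proves (11). $\square$

### B.3 Proofs of Corollaries 9 and 10

**Corollary 9.** Use the triple $(D_*,4\overline U,\Lambda)$ and the perturbation of Lemma 12, with $d=O(d_*)$, and rescale as above. Set
$$\beta=\sqrt{H/d},\qquad c_s=\frac{\beta}{8s^2\ln^2(s+1)}.$$
Proposition 1 applies because $\sum_{s\ge1}1/(s\ln^2(s+1))<4$. By (3) with $h=0$, we have $\ell_t\le\sum_{s\ge1}q_sD_{t,s}$, where now $q_s=\Lambda a_s/b_{s+1}$. Apply Proposition 1(b) with $\delta_s=\max\{q_s/c_s,1/H\}$. Since
$$H\sum_sc_s\delta_s^2\le H\sum_sq_s^2/c_s+\beta/H,$$
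the stated bound follows. $\square$

**Corollary 10.** Merge types that have identical response functions. The condition $y^k(z)=y^{k'}(z)$ is a system of linear equations in $z$. For two remaining types it therefore holds only on a null subset of $\Delta_N$.

Let $x^t,z^t$ denote the full-information run. Draw an independent uniform $v\in\Delta_N$ and put $\kappa=1/(\Lambda H)$. Playing $(1-\kappa)x^t+\kappa v$ produces the reputation $(1-\kappa)z^t+\kappa v$, which almost surely avoids all these null sets in every round. By induction on $t$, the leader identifies each type from its response, and so she can compute $x^{t+1}$. By (9), the modification costs at most $\overline U(1+\Lambda)\kappa\le2\overline U/H$ per round. $\square$

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5

**One round.** Let $\phi(v)=1/(1+e^{\Lambda v})$, which is decreasing and convex on $[0,1]$. At reputation $z$, the leader earns $\phi(z_2)$ against type 1 and $\phi(z_1)$ against type 2. Put $\phi_\pm=(\phi(0)\pm\phi(1))/2$. Then $\phi_-=\frac14\tanh(\Lambda/2)\in[0.24,0.25]$.

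For $0\le v\le1/2$, define
$$P(v)=\phi(0)-\phi(v)=\tfrac12\tanh(\Lambda v/2),\qquad Q(v)=\phi(1-v)-\phi(1).$$
Both vanish at $0$. Since $P$ is concave and $Q$ is convex, $Q/P$ is nondecreasing. Using $\phi(1/2)\le1/8$ for the first bound below and concavity for the second, we get

$$Q(v)\le P(v)/3,\qquad P(v)\ge\tfrac15\min\{1,\Lambda v\}.\tag{15}$$

Let $\zeta=1$ if $z_1\ge1/2$, and $\zeta=-1$ otherwise. Let $v=\min\{z_1,z_2\}$. If type 1 has probability $(1+\mu)/2$ with $|\mu|\le1/4$, then by (15) the expected payoff is

$$\phi_++\phi_-\mu\zeta-\frac{1+\mu\zeta}2P(v)+\frac{1-\mu\zeta}2Q(v)\ \le\ \phi_++\phi_-\mu\zeta-\frac1{30}\min\{1,\Lambda v\}.\tag{16}$$

**The adversary.** Let $(w_{t,s})_s$ attain $\psi_t(1,\Lambda)$ in (4). Draw independent standard Gaussians $\xi_1,\dots,\xi_H$ and set
$$\chi_{t,s}=\operatorname{sign}(\xi_{t-s}+\dots+\xi_t),\qquad\mu_t=\frac1{15}\sum_{s<t}w_{t,s}\chi_{t,s}.$$
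Given $\xi$, draw the types independently, with $\mathbb P(k_t=1\mid\xi)=(1+\mu_t)/2$. This sequence is oblivious.

**The leader's payoff.** Let $\zeta_t$ and $v_t$ correspond to $z^t$, and put $X_\tau=x^\tau_1-x^\tau_2$. The variable $X_{t-s}$ depends only on the types before round $t-s$ and on the leader's randomness. It is therefore independent of the centered sign $\chi_{t,s}$, and
$$\mathbb E[\chi_{t,s}\zeta_t]=\mathbb E[\chi_{t,s}(\zeta_t-X_{t-s})]\le\mathbb E|\zeta_t-X_{t-s}|.$$
Since $\zeta_t=\pm1$ and $|X_\tau|\le1$, we have $\sum_s\alpha_{t,s}|\zeta_t-X_{t-s}|=2v_t$. The two constraints in (4) then give
$$\sum_sw_{t,s}|\zeta_t-X_{t-s}|\le2\min\{1,\Lambda v_t\}.$$
Hence $\phi_-\mathbb E[\mu_t\zeta_t]\le\frac1{30}\mathbb E\min\{1,\Lambda v_t\}$. Apply (16) conditionally on $\xi$, the earlier types and the leader's randomness. Taking expectations shows that her expected payoff is at most $\phi_+$ in every round.

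**The benchmark.** Let $\chi=\operatorname{sign}(\xi_1+\dots+\xi_H)$. Consider the static strategy $e_1$ if $\chi=1$, and $e_2$ otherwise. Its expected payoff in round $t$ is $\phi_++\phi_-\mathbb E[\mu_t\chi]$.

By Sheppard's formula, the signs of two centered jointly Gaussian variables with correlation $r$ have expected product $\frac2\pi\arcsin r$. For $\chi_{t,s}$ and $\chi$, the correlation is $\sqrt{(s+1)/H}=\omega_1(s)$. Since $\arcsin r\ge r$ for $r\ge0$, the expected regret is at least
$$0.24\cdot\frac1{15}\cdot\frac2\pi\,\Psi_H(1,\Lambda)\ge\frac{\Psi_H(1,\Lambda)}{100}.$$
Some fixed type sequence gives at least this average. $\square$

### C.2 Proof of Proposition 7

Constants in this proof may depend on $p$ and $\Lambda$. Let $G_1,G_2$ count the two types before round $t$, and put $Y_t=G_1-G_2$. The algorithm maximizes the convex function $G_1\phi(x_2)+G_2\phi(x_1)+\langle\sigma,x\rangle$, where $\sigma_1,\sigma_2$ are i.i.d. exponentials. Let $\tau=(\sigma_2-\sigma_1)/(2\phi_-)$, which has a symmetric continuous law. Almost surely, the algorithm plays $e_1$ when $Y_t>\tau$ and $e_2$ otherwise.

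Put $n=\lfloor\kappa H^{1/p}\rfloor$, where $\kappa>0$ is a small constant. If $\mathbb P(\tau>n)\ge1/4$, present only type 1. On that event the leader loses $2\phi_-$ in each of the first $n$ rounds, and she never outperforms $e_1$ in any round. Her expected regret is then $\Omega(n)$.

Otherwise $\mathbb P(|\tau|<n)\ge1/2$. Choose the types so that $Y_t$ sweeps back and forth between $2n$ and $-2n$. The benchmark is at least $H\phi_+$, the average payoff of the two vertices. If $|\tau|>2n$, the leader's play is static and her regret is nonnegative.

Suppose that $|\tau|<2n$. Her play then consists of $O(H/n)$ constant runs, each of length at most $8n$. Discard the first two runs and the last. A remaining run at $e_k$ consists of some number $l$ of rounds of type $k$, followed by $l+1$ rounds of the other type. Pair its $i$th and $(l+i)$th rounds for $1\le i\le l$. In total, $O(n+H/n)$ rounds are left unpaired.

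Within a run, the reputation's weight on the other vertex is nonincreasing. A pair therefore earns $\phi(v)+\phi(1-v')$ for some $v'\le v$. By monotonicity and convexity, this is at most $\phi(v')+\phi(1-v')\le2\phi_+$. So the regret is always at least $-O(n+H/n)$.

If $|\tau|<n$, then $l\ge n$ and the preceding run has at least $n$ rounds. For large $H$, the second round $t$ of each pair thus satisfies
$$\frac{n(16n)^{-p}}{\sum_{s\ge0}a_s}\le v'\le T_t(n)\le\frac12.$$
By (15), each pair then earns at most $2\phi_+-\Omega(n^{1-p})$. Altogether, the expected regret is at least $\Omega(Hn^{1-p})-O(n+H/n)$, with constants independent of $\kappa$. Since $p<2$, we have $H/n=o(H^{1/p})$. A sufficiently small $\kappa$ gives regret $\Omega(H^{1/p})$. $\square$

### C.3 Proof of Proposition 8

**The game.** Write $N=16q$, and identify the leader's actions with $[q]\times[16]$. By Hoeffding's inequality, at most a fraction $e^{-q/128}$ of the words in $[16]^q$ agree with a given word in more than $q/8$ places. Put $r=\max\{1,\lfloor q/128\rfloor\}$. Choosing words greedily gives $2^r$ sets of actions, each of size $q$, whose pairwise intersections have size at most $q/8$. Label these sets by $\{\pm1\}^r$.

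A type is a pair $(i,\varsigma)\in[r]\times\{\pm1\}$. It *favors* the sets whose $i$th label is $\varsigma$. Writing $z(S)=\sum_{l\in S}z_l$, the follower has these actions:

* For each set $S$, an acceptance. It pays him $z(S)-15/16$ if he favors $S$, and $-1$ otherwise.
* A refusal that pays him $0$.
* For each leader action $l$, a refusal that pays him $qz_l-1$.

These payoffs are linear on the simplex. The leader earns $1$ from any acceptance and $0$ from any refusal. Set $\eta=16\ln(MH/\kappa)$, where $\kappa>0$ is a small absolute constant. Then $\Lambda=O(N(N+\ln H))$ is a valid rationality level. The actions that are worse than some other action by at least $1/16$ have total probability at most $\kappa/H$.

Call $z$ *close* to $S$ if $z(S)\ge7/8$ and $\max_lz_l\le9/(8q)$. Unless $S$ is favored and $z$ is close to $S$, accepting $S$ is worse than some refusal by at least $1/16$. Conversely, if $z$ is uniform on a favored set, the leader earns at least $1-\kappa/H$.

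**The adversary.** Let $m=\lceil H/2\rceil$, so that $n\le m\le H-m+1$. Place $J=\lfloor(H-m+1)/n\rfloor\ge H/(4n)$ disjoint blocks of $n$ consecutive rounds in $[m,H]$. Assign the coordinates $i\in[r]$ to these blocks cyclically. Every other round forms a block by itself, with coordinate $1$. Give each block an independent uniform sign $\varsigma$, and present type $(i,\varsigma)$ throughout it.

**The leader's payoff.** For a round $t$ in one of the $J$ blocks, let $o=\sum_{s\ge n-1}\alpha_{t,s}x^{t-s}$. For any other round, let $o=z^t$. In both cases $0\le o\le z^t$, and $o$ is independent of the current block's sign. Its total mass is at least $1/2$, because $T_t(n-1)\ge T_m(n-1)$ for $t\ge m$.

If $z^t$ is close to $S$, then $o(S^c)\le1/8$ and $\max_lo_l\le9/(8q)$. At most one set $S$ satisfies these conditions on $o$, since two would bound its mass by $\frac18+\frac18+\frac9{64}<\frac12$. That set is determined by $o$, so it is favored with probability $1/2$. The leader's expected total payoff is therefore at most $H/2+\kappa$.

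**The benchmark.** Let $X_i$ be the sum of the signs over all rounds with coordinate $i$. Some set is favored in $H/2+\frac12\sum_i|X_i|$ rounds, and the uniform strategy on that set earns at least this number minus $\kappa$.

Suppose that $J_i$ of the $J$ blocks have coordinate $i$. Khintchine's inequality gives $\mathbb E|X_i|\ge n\sqrt{J_i/2}$. The cyclic assignment gives $\sum_i\sqrt{J_i}\ge\min\{J,\sqrt{rJ/2}\}$. Since $r=\Omega(N)$, the expected regret is at least
$$\Omega\big(\min\{H,\sqrt{NnH}\}\big)-2\kappa .$$
The first term is bounded below by a positive absolute constant, so a sufficiently small $\kappa$ completes the proof. $\square$
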